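\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Acc}{\operatorname{Acc}}

\title{Position Bias for Life: What Optimal Weights Can and Cannot Repair in Causal Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Theories of the ``Lost in the Middle'' effect mostly describe untrained networks or simplified attention dynamics. We ask which position biases remain when the weights are optimal. We study causal networks of depth at most $K$ with $W$ bits of state per token, arbitrary token-wise maps and arbitrary positional encodings. For these networks we classify the possible biases, up to one layer, a constant factor in width, and a factor $W^{O(K^2)}$ in distance from the end of the prompt.

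One quantity decides the matter: the largest factor by which a reordering brings a token closer to the end. If it is at most $r$, then on every task one more layer and $r$ times the width restore the original accuracy. If it exceeds $W^{O(K^2)}$, then on a synthetic lookup task with a fixed preamble, accuracy falls from perfect at three layers to near chance at $K$ layers. For one long document moved among others of equal length, the possible accuracy curves are, at this resolution, a monotone primacy tail together with an unconstrained value in the last slot.

In particular, there is a task that a three-layer softmax transformer solves perfectly when the document is first or last, while every $K$-layer network of width $L^{c/K^2}$ is near chance on a range of interior slots. Here $L$ is the prompt length. This valley is central on a logarithmic scale of distance from the end. A slot at a fixed fraction of the prompt can always match the first slot with one more layer and a constant factor in width.
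\end{abstract}

\section{Introduction}

A language model often answers correctly when the relevant document opens or closes its prompt, and fails when the same document lies in between \cite{liu}. Chowdhury \cite{birth} traces this pattern to initialization. Modelling attention by the Ces\`aro matrix, he derives an influence density that decreases along the prompt (the primacy tail) and has an atom at the final token (the recency anchor). He leaves open how far learned attention can override this baseline under training aimed at particular positions.

Gradient calculations cannot settle that question, since a trained head can address any position directly. What is needed is the best accuracy attainable at each position, maximized over all weights. If this accuracy is flat, the bias is a failure of training. If it has a valley, no curriculum, loss weighting or positional encoding can fill it at the same model size.

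We determine the possible shapes of optimal accuracy for finite-precision causal networks, at the resolution stated in the abstract.

\begin{enumerate}
\item \textbf{A law for every task.} The cost of reordering a prompt is controlled by how much closer to the end it brings any token (Theorem~\ref{thm:law}).
\item \textbf{No further law.} Once a fixed preamble is allowed, every assignment of accuracies to a small family of orderings is realized by some task, provided it respects this rule with a margin $W^{O(K^2)}$ (Theorem~\ref{thm:converse}).
\item \textbf{Tail plus anchor.} For a long document moved among others of equal length, the first two results leave a monotone tail and a free last slot (Corollaries~\ref{cor:tail} and~\ref{cor:shape}).
\item \textbf{An unconditional valley.} For every $K$, some task needs only three layers at both ends of the prompt and more than $K$ layers at interior slots, unless the width is polynomial in the prompt length (Theorem~\ref{thm:valley}).
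\end{enumerate}

The mechanism is a shortage of workspace. Only the tokens that follow a fact can compute with it. If they greatly outnumber the questions that could still be asked, they can answer all of those questions in advance. If they never do, the final token must do the work alone, one step per layer.

\begin{framed}
\noindent\textbf{Scope.} The results concern the best weights for one forward pass, with unrestricted token-wise maps. They assume no complexity conjecture and no bound on weights or attention scores. The hard tasks are synthetic multi-hop lookups. Their valley lies in the last $L/W^{\Theta(K^2)}$ tokens, and we show that no comparable valley can occur at a fixed fraction of the prompt.
\end{framed}

\section{Literature Review: Position Bias and Depth}

\paragraph{Influence and Rollout.}
Barbero et al.\ \cite{barbero} and Wu et al.\ \cite{wu} derive primacy from the paths of the causal attention graph. Herasimchyk et al.\ \cite{heras} add residual mixing and positional kernels, and Chowdhury \cite{birth} gives closed forms for uniform attention. These works measure influence under given attention patterns. They do not optimize accuracy over weights.

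\paragraph{A U-Shape for Retrieval.}
Duerinckx, Geshkovski and Rossi \cite{dgr} study fixed attention dynamics on the circle with an ALiBi bias. Under a smallness condition, they prove that the order-$1/L$ correction to a smoothed retrieval accuracy is U-shaped. Our valley concerns different tasks, runs from perfect accuracy to near chance, and holds for all weights.

\paragraph{Order and Expressivity.}
Arora et al.\ \cite{arora} show that the memory needed by recurrent models depends on input order. Kozachinskiy, Opazo and Urrutia \cite{kou} compare an index placed before a bit string with one placed after it. They obtain an unbounded depth gap for small recurrent and causal linear-attention models. For softmax attention their two orders differ by one layer.

\paragraph{Multi-Layer Lower Bounds.}
The closest technical work is by Chen, Peng and Wu \cite{cpw}. They prove that $K$-layer decoders need width $L^{2^{-4K}}$ for a composition task that encoders solve in $O(\log K)$ layers. We borrow their idea of a query that steers a chain of lookups through ever larger, ever earlier tables. Our round elimination adapts the sampling argument of Viola and Wigderson \cite{vw} for pointer jumping on trees. We need an average-case bound that tolerates tokens revealing parts of the question, and we prove it in full.

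\paragraph{Tokens as Workspace.}
Our constructions use attention for routing, as in Sanford, Hsu and Telgarsky \cite{sht}, and use spare tokens for parallel search, as in Pfau, Merrill and Bowman \cite{pfau}.

\section{The Calculus of Reordering}

\subsection{The Causal Model}

Write $[n]=\{1,\dots,n\}$ and $\log=\log_2$. A \emph{network} of depth $H$ and width $W$ has states $h_i^{(l)}\in\{0,1\}^W$ for $i\in[L]$ and $0\le l\le H$. The state $h_i^{(0)}$ is any function of $i$ and the $i$-th token. To compute $h_i^{(l)}$, a $W$-bit register $u$ starts at $h_i^{(l-1)}$ and is updated by
\[
u\leftarrow\Phi_{l,i,j}\bigl(u,h_j^{(l-1)}\bigr),\qquad j=1,\dots,i.
\]
Its final content is $h_i^{(l)}$. The maps $\Phi_{l,i,j}$ are arbitrary, and the output is any function of $h_L^{(H)}$.

A decoder that accumulates attention from left to right in finite precision has this form. The register holds the residual vector and the running maximum, numerator and denominator of each head. Thus $W$ is of the order of the model dimension times the precision. Normalization, feed-forward blocks and positional encodings are absorbed into $\Phi$.

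Our impossibility results hold for this whole class. Our constructions need only \emph{softmax transformers}: multi-head dot-product softmax attention with residual connections and arbitrary position-dependent token-wise maps. Unrestricted token-wise maps are also the convention of \cite{cpw,sht}.

A \emph{task} is a joint distribution of $L$ named tokens and an answer. One token is the \emph{question}. An \emph{ordering} is a bijection $d$ from the token names to $[L]$, where $d(v)$ is the \emph{distance} of $v$ from the end. The question always has distance $1$. Let
\[
\Acc_d(H,W)=\text{the largest probability of a correct answer at depth $H$ and width $W$.}
\]
The weights may be chosen separately for each ordering.

\subsection{The Reordering Law and Its Converse}

The \emph{distortion} of a change from $d$ to $d'$ is
\[
\Delta(d,d')=\max_v\frac{d(v)}{d'(v)}.
\]

\begin{theorem}[Reordering law]\label{thm:law}
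For every task and every integer $r\ge\Delta(d,d')$,
\[
\Acc_{d'}(H+1,rW)\ge\Acc_d(H,W).
\]
The same simulation turns a softmax transformer with exact attention arithmetic into another one, with one more layer and $r^2$ times as many heads per layer.
\end{theorem}

The proof is in Appendix~\ref{app:law}. For the rest of the paper, fix integers $3\le K<W$ and put
\begin{equation}\label{eq:R}
R=(80W^{10})^{K(K+1)}=W^{\Theta(K^2)}.
\end{equation}
The letters $C$ and $c$ denote sufficiently large and sufficiently small positive absolute constants. Note that a fixed preamble placed before a prompt changes no distance and no distortion.

\begin{theorem}[Realization]\label{thm:converse}
Let $d_1,\dots,d_J$ be orderings of $n\ge2$ tokens, and let $a_1,\dots,a_J:\{3,\dots,K\}\to[\frac12,1]$ be nondecreasing. Suppose $W\ge CJ\log^2(nR)$. There is a task with a one-bit answer, consisting of a preamble in fixed order followed by these $n$ tokens and of total length at most $nR^2$, with the following property. For every ordering $d$ of the $n$ tokens and every $3\le H\le K$,
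\begin{equation}\label{eq:sandwich}
\min_{j:\,\Delta(d,d_j)<R^2}a_j(H)\;\le\;\Acc_d(H,W)\;\le\;\min_{j:\,\Delta(d,d_j)\le2}a_j(H)+\frac1W.
\end{equation}
An empty minimum equals $1$. A softmax transformer attains the left-hand side.
\end{theorem}

The proof is in Appendix~\ref{app:final}. Two cases show how it complements Theorem~\ref{thm:law}.

First take $J=1$ and $a_1\equiv\frac12$. Every ordering $d$ with $\Delta(d,d_1)\ge R^2$ is then solved perfectly by three layers, while $d_1$ is near chance at $K$ layers. So every reordering of large distortion is harmful for some task.

Next suppose that $a_{j'}\ge a_j$ whenever $\Delta(d_j,d_{j'})<R^2$. Then \eqref{eq:sandwich} gives $\Acc_{d_j}(H,W)=a_j(H)$ up to $1/W$, for all $j$ and $H$ simultaneously. At this resolution, monotonicity under changes of small distortion is the only constraint on optimal accuracy as a function of order.

\section{The Two Ingredients of the Optimal Accuracy Curve}

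We now follow the protocol of \cite{liu}. There are $n$ documents of $s$ tokens each, followed by the question. One \emph{gold} document moves, and the others keep their relative order. Let $d^{(m)}$ be the ordering in which $m$ documents follow the gold one, and write $\Acc_m$ for its optimal accuracy. The first slot is $m=n-1$ and the last slot is $m=0$.

Moving the gold document later brings its own tokens closer to the end. Moving it earlier does the same to the documents it passes. In both cases the largest ratio belongs to the affected token nearest the end, so
\begin{equation}\label{eq:slots}
\Delta\bigl(d^{(m)},d^{(m')}\bigr)=
\begin{cases}
\dfrac{(m+1)s+2}{ms+2},&m<m',\\[10pt]
\dfrac{ms+2}{m's+2},&m\ge m'.
\end{cases}
\end{equation}

\subsection{Ingredient 1: Room After the Document (The Primacy Tail)}

The first expression in \eqref{eq:slots} is below $2$ when $m\ge1$. The second is at most $m/m'$ when $m'\ge1$. Theorem~\ref{thm:law} therefore gives the following.

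\begin{corollary}\label{cor:tail}
For every task:
\begin{enumerate}
\item[(a)] If $1\le m\le m'$, then $\Acc_{m'}(H+1,2W)\ge\Acc_m(H,W)$.
\item[(b)] If $r$ is a positive integer and $m\ge n/r$, then $\Acc_m(H+1,rW)\ge\Acc_{n-1}(H,W)$.
\end{enumerate}
\end{corollary}

By (a), an earlier slot is never worse than a later one, up to one layer and a doubling of width. The last slot is the only exception.

\subsection{Ingredient 2: The Document as Workspace (The Recency Anchor)}

For $m=0$ the first expression in \eqref{eq:slots} equals $1+s/2$. In the last slot, the gold document supplies $s$ residual streams that have seen every other document in full. No other slot provides them. The next result shows that the exception is real, and that the tail can have any monotone form.

\begin{corollary}\label{cor:shape}
Suppose $s\ge2R^2$ and $W\ge C\log^3(nsR)$. Let $\varphi:(0,\infty)\to[\frac12,1]$ be nondecreasing and let $b\in[\frac12,1]$. There is a task, with a fixed preamble before the $n$ documents, such that for all $3\le H\le K$,
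\begin{align*}
\varphi\bigl(m/(2R^2)\bigr)\le\Acc_m(H,W)&\le\varphi(m)+1/W\qquad(1\le m\le n-1),\\
b\le\Acc_0(H,W)&\le b+1/W.
\end{align*}
\end{corollary}

The proof is in Appendix~\ref{app:final}. An advantage for the last slot requires the other documents to carry information. Suppose they are independent of the rest of the prompt and the answer. We may then freeze them at their most favourable values, and the simulation in Theorem~\ref{thm:law} can regenerate them without reading them. This gives $\Acc_m(H+1,W)\ge\Acc_0(H,W)$ for every $m$.

\section{A Valley That No Weights Can Fill}

In the next theorem there is no separate preamble. The gold document travels through the entire prompt, and it holds part of the lookup key that appears nowhere else.

\begin{theorem}\label{thm:valley}
Let $n\ge R^3$, $s\ge R^2$ and $L=ns+1$. There is a task with $n$ documents of length $s$, tokens of $O(\log L)$ bits and a one-bit answer, such that:
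\begin{enumerate}
\item[(a)] One three-layer softmax transformer of width $O(\log^2L)$, which is not told the slot, is always correct when $m=0$ or $m\ge n/R$.
\item[(b)] For $1\le m\le n/R^3$, every network of depth at most $K$ and width $W$ has accuracy at most $\frac12+\frac1W$, even if its weights are chosen for that slot.
\item[(c)] In each slot, a softmax transformer of width $O(\log^2L)$ is always correct with $K+2$ layers. Without the causal mask, three layers suffice.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:final}. The hypotheses can be met once $L>R^5$. For fixed $K$ and large $L$ we may therefore take $W=\lfloor L^{c/K^2}\rfloor$. For $W=\lceil\log^3L\rceil$ we may take $K$ of order $\sqrt{\log L/\log\log L}$.

For fixed $K$, polylogarithmic $W$ and $s=R^2$, the valley covers distances from $L^{o(1)}$ to $L^{1-o(1)}$. Part (b) holds for every positional encoding, and part (c) identifies the causal mask as the cause.

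\section{Initialization vs.\ Optimal Training}

At relative position $x$, the density of \cite{birth} is a nonnegative combination of powers of $\ln(1/x)$, plus an atom at $x=1$. Corollaries~\ref{cor:tail} and~\ref{cor:shape} give optimal accuracy the same outline, although by a different mechanism.

The scales differ. At initialization, influence varies substantially between fixed values of $x$. With optimal weights, Corollary~\ref{cor:tail}(b) lets position $x<1$ match the first slot using one more layer and about $1/(1-x)$ times the width. That part of the dead zone is surmountable. Close to the end, Theorem~\ref{thm:valley} shows that no fixed number of extra layers and no polylogarithmic factor in width repairs every task.

Changing the prompt does give a general remedy. If $L$ blank tokens are inserted just before the question, any two orderings of the original tokens have distortion below $2$. By Theorem~\ref{thm:law}, they are then equivalent up to one layer and a doubling of width.

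\section{Conclusion and Future Work}

At the resolution of our theorems, the position bias that survives optimal training is governed by ratios of distances to the end. For equal-length documents this enforces a monotone tail and leaves the last slot free.

Two quantitative questions remain. One is whether the resolution $W^{O(K^2)}$ can be improved to $W^{O(K)}$. The other is whether a task of constant depth at both ends can need polynomial depth in between. The latter resembles P\u{a}tra\c{s}cu's multiphase problem \cite{patrascu}, in which a database, an update and a query arrive in that order.

\section*{Limitations}

We do not show that gradient descent finds the networks constructed here, and we do not count the parameters of their token-wise maps. The lower bounds require finite precision and exclude generated chains of thought. The constant $R$ is far too large for numerical predictions about present models. Nor do the theorems explain an observed recency advantage with independent distractors. They show that one more layer can give that accuracy to every other slot.

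\appendix

\section{Proof of the Reordering Law}\label{app:law}

\paragraph{Fetching.}
Suppose each position $j$ carries an integer label $\lambda_j\in[0,L]$ and an integer value in $[0,L]$. Suppose position $i$ knows a label $\lambda$ carried by exactly one $j\le i$. The key $(1,\lambda_j,\lambda_j^2)$ and the query $\beta(-\lambda^2,2\lambda,-1)$ have inner product $-\beta(\lambda-\lambda_j)^2$. For $\beta=\lceil\ln(8L^2)\rceil$, the softmax output is within $L^2e^{-\beta}\le\frac18$ of the desired value. Arithmetic with $O(\log L)$ bits keeps the error below $\frac12$, and rounding recovers the value. We call this a \emph{fetch}. Positions can serve as labels, and longer values can be fetched as vectors.

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Take a network for $d$. In the prompt ordered by $d'$, let the position at distance $\lceil d(v)/r\rceil$ be the \emph{host} of token $v$, and call $v$ its \emph{guest}. The assignment has three properties.
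\begin{itemize}
\item Each host has at most $r$ guests.
\item The host of $v$ is not before $v$, because $\lceil d(v)/r\rceil\le d'(v)$.
\item If $v'$ precedes $v$ under $d$, then the host of $v'$ is not after the host of $v$.
\end{itemize}
Embed each token as the old network would. In the first layer, each host copies the embeddings of its guests. In layer $l+1$, it runs old layer $l$ for all its guests in parallel, using $r$ registers. By the third property, each register can read the states it needs in their old order. The question is a guest of the last position, so the output is reproduced on every input.

For the softmax statement we may assume $r\ge2$ and $L\ge2$, since otherwise $d=d'$. The first layer consists of $r$ fetches. Replace each old head by $r^2$ heads $(p,q)$, which use the query of the $p$-th guest and the keys and values of the $q$-th guests. A position with no $q$-th guest supplies key $0$ and value $0$. Add a value coordinate that is $1$ at these positions and $0$ elsewhere.

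At a host, this coordinate returns $n_q/Z_{pq}$. Here $Z_{pq}$ is the softmax denominator and $n_q$ is the known number of visible positions without a $q$-th guest. The first position hosts nobody, so $n_q\ge1$. The token-wise map can thus recover $Z_{pq}$ and the numerator. It subtracts $n_q$ from the denominator and removes the terms of its own guests that follow the $p$-th guest, which it computes locally. Summing over $q$ and dividing gives the output of the old head.
\end{proof}

\section{The Lookup Task and Its Three-Layer Solution}

Put
\[
B=W^2,\qquad T=2W^2,\qquad k=5BT^4=80W^{10},\qquad N=k^K.
\]
Then $N$ is even and $R=(Nk)^K\ge k^{12}$.

Let $M\ge k$ be a power of two. Define address sets by $A_1=\{0,1\}^{\log M}$ and $A_{\ell+1}=A_\ell\times[N]\times[k]$. Choose, independently and uniformly, \emph{tables} $f_\ell:A_\ell\to[N]$ for $\ell\le K+1$, a \emph{root} $\xi\in A_1$, and \emph{guides} $w\in[k]^K$. Set
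\begin{equation}\label{eq:chain}
p_1=\xi,\qquad p_{\ell+1}=\bigl(p_\ell,f_\ell(p_\ell),w_\ell\bigr),\qquad y_\ell=f_\ell(p_\ell)\bmod2.
\end{equation}
Each $y_\ell$ is a fair bit.

A \emph{lookup prompt} has one token per table entry, which makes between $MR$ and $2MR$ table tokens. Only the question shows $w$. Every token that is not a table entry, including the question, shows a prescribed subset of the bits of $\xi$. A token that shows nothing is \emph{blank}. Each bit of $\xi$ is shown somewhere. For a given ordering, let
\[
U(\delta)=2^{\text{number of bits of $\xi$ shown by no token at distance $\ge\delta$}}.
\]
This is the number of roots still possible from the viewpoint of the position at distance $\delta$.

\begin{lemma}\label{lem:easy}
On a lookup prompt of length $L$, softmax transformers of width $O(\log^2L)$ achieve the following at the last position.
\begin{enumerate}
\item[(a)] If for some $\delta$ the last $\delta$ positions contain no table entry and $R\,U(\delta)\le\delta$, then three layers compute $y_1,\dots,y_{K+1}$. Without the causal mask, no condition is needed.
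\item[(b)] For $H\le K+1$, $H+1$ layers compute $y_1,\dots,y_H$. If the question shows all of $\xi$, then $H$ layers suffice.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In layer 1, each of the last $\delta$ positions fetches the bits of $\xi$ shown at distance at least $\delta$. The last position also fetches the remaining bits.

A \emph{guess} consists of values for the remaining bits and a sequence $(z_1,w_1',\dots,z_K,w_K')\in([N]\times[k])^K$. There are $U(\delta)R\le\delta$ guesses, and we assign each to its own position among the last $\delta$. After layer 1, a guess determines a root $\xi'$ and addresses $p_1'=\xi'$, $p_{\ell+1}'=(p_\ell',z_\ell,w_\ell')$.

In layer 2, that position fetches all $K+1$ entries $f_\ell(p_\ell')$ in parallel. If $f_\ell(p_\ell')=z_\ell$ for every $\ell\le K$, it stores their parities and takes the label $(\xi',w')$, encoded in $[Mk^K]\subseteq[L]$. All other positions take label $0$. By \eqref{eq:chain}, exactly one position has the true label $(\xi,w)$. The last position fetches its parities in layer 3.

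Each layer has $O(\log L)$ heads of $O(\log L)$ bits. Without the mask, every position can fetch all of $\xi$ and any table entry. Any $R$ positions can then hold the guesses.

(b) Fetch $\xi$ if necessary, and then follow \eqref{eq:chain} with one fetch per layer.
\end{proof}

\section{The Lower Bound When Workspace Is Scarce}

We first isolate the computation of the last position. A \emph{forest} of height $D\le K+1$ consists of independent uniform tables $f=(f_1,\dots,f_D)$ as above, where now $A_1$ may be any set of size $M\ge1$. A \emph{query} is an element $(\xi,w_1,\dots,w_{D-1})$ of $A_1\times[k]^{D-1}$, and its answer is $y_D$.

A \emph{reader} has \emph{caches} $C_\ell\in\{0,1\}^{B|A_\ell|}$, where $C_\ell$ is an arbitrary function of $(f_\ell,\dots,f_D)$ and does not depend on the query. It also has $B$ bits of memory, initialized from the query. In each \emph{pass} it visits $C_D,\dots,C_1$ in this order. Each visit replaces the memory by an arbitrary function of the query, the memory and the visited cache, and this function may differ between visits. The output is a function of the query and the final memory. Let $\operatorname{acc}(f)$ be the fraction of queries answered correctly.

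\begin{lemma}\label{lem:reader}
For every $M\ge1$, every $1\le D\le K+1$ and every reader with $D-1$ passes,
\[
\Pr_f\Bigl[\operatorname{acc}(f)\ge\frac12+\frac DT\Bigr]\le e^{-M/T^2}.
\]
\end{lemma}

\begin{proof}
We use Hoeffding's inequality \cite{hoeffding}: a sum of $n$ independent indicators exceeds its mean by at least $\epsilon n$ with probability at most $e^{-2\epsilon^2n}$. The proof is by induction on $D$, for all $M$ at once.

\paragraph{Base case.}
For $D=1$ there is no pass, so the outputs do not depend on $f$. The $M$ answers are independent fair bits, and the probability is at most $e^{-2M/T^2}$.

\paragraph{Inductive step.}
Let $D\ge2$. Write $f=(g,f')$ with $g=f_1$, and let $G$ be the event in the statement. Suppose that $\Pr[G]>e^{-M/T^2}$. We will construct a small family of readers for $f'$ that together succeed too often.

\emph{Step 1: many first tables with a common remainder.}
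Put $S=NT^2$, and draw $g_1,\dots,g_S$ and $f'$ independently and uniformly. Conditioning on $f'$ and applying Jensen's inequality gives
\[
\Pr\bigl[(g_i,f')\in G\text{ for all }i\bigr]\ge\Pr[G]^S>e^{-MN}.
\]
Let $\nu(\xi,z)=|\{i:g_i(\xi)=z\}|$, which has mean $T^2$. Define the excess
\[
E=\sum_{\xi,z}\bigl(\nu(\xi,z)-T^2\bigr)_+
=\max_{Y\subseteq A_1\times[N]}\ \sum_{(\xi,z)\in Y}\bigl(\nu(\xi,z)-T^2\bigr).
\]
For fixed $Y$, the last sum is a centred sum of $MS$ independent indicators, one for each pair $(\xi,i)$. Hence
\[
\Pr[E>MS/T]\le2^{MN}e^{-2MS/T^2}=2^{MN}e^{-2MN}.
\]
Since $MN\ge2$, we have $e^{-MN}-2^{MN}e^{-2MN}\ge e^{-2MN}$. We can therefore fix $g_1,\dots,g_S$ with $E\le MS/T$ such that
\begin{equation}\label{eq:large}
\Pr[G']>e^{-2MN},\qquad\text{where }G'=\{f':(g_i,f')\in G\text{ for all }i\}.
\end{equation}

\emph{Step 2: removing one pass.}
The tables $f'$ form a forest of height $D-1$ with $|A_2|=MNk$ roots. Its queries have the form $((\xi,z,w_1),w_2,\dots,w_{D-1})$. Consider advice with three parts:
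\begin{enumerate}
\item[(i)] the caches $C_1(g_i,f')$ for $i\in[S]$, which take $BMS$ bits;
\item[(ii)] for each old query, the memory in the first pass just before the visit to $C_1$, which takes $BMk^{D-1}\le BMN$ bits in total;
\item[(iii)] a number $t\in[T^2]$.
\end{enumerate}
Part (ii) does not depend on $i$, because $C_D,\dots,C_2$ do not depend on the first table.

Every fixed string of this format defines a reader for $f'$ with caches $C_D,\dots,C_2$ and $D-2$ passes. Given a new query, the reader takes the $t$-th smallest $i$ with $g_i(\xi)=z$, and outputs $0$ if there is none. Otherwise it runs the old reader on $(g_i,f')$ and the query $(\xi,w_1,\dots,w_{D-1})$. The memory after the first pass is computed from (i) and (ii), and serves as the initial memory. In each later pass, the visit to $C_1$ is computed from (i) and merged with the visit to $C_2$.

Fix $f'\in G'$ and take the true values of (i) and (ii). Since $g_i(\xi)=z$, the old and new queries have the same answer. There are $Q=SMk^{D-1}$ pairs ($i$, old query), and at least $(\frac12+\frac DT)Q$ of them are answered correctly. As $t$ and the new query vary, all but $Ek^{D-1}\le Q/T$ of these $Q$ pairs are simulated exactly once. The number of pairs ($t$, new query) is $T^2MNk^{D-1}=Q$. So some $t$ gives accuracy at least $\frac12+\frac{D-1}T$ on $f'$.

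\emph{Step 3: counting.}
The number of advice strings is at most $T^2\,2^{BMS+BMN}\le e^{3BMNT^2}$. By induction, the reader of each string reaches accuracy $\frac12+\frac{D-1}T$ with probability at most $e^{-MNk/T^2}=e^{-5BMNT^2}$. A union bound gives
\[
\Pr[G']\le e^{-2BMNT^2}\le e^{-2MN},
\]
contradicting \eqref{eq:large}.
\end{proof}

The exponentially small probability lets us account for everything that the tokens after the tables might precompute.

\begin{lemma}\label{lem:hard}
Consider a lookup prompt made of any number of blanks, then the tables in the order $f_{K+1},\dots,f_1$, and then $n_0$ further tokens ending with the question. Suppose that
\begin{equation}\label{eq:scarce}
\sum_{\delta=2}^{n_0}\frac1{U(\delta)}\le\frac1k.
\end{equation}
If $H<D\le K+1$, then every network of depth $H$ and width $W$ outputs $y_D$ with probability at most $\frac12+\frac1W$.
\end{lemma}

\begin{proof}
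Condition on the tables $f_\ell$ with $\ell>D$ and the guides $w_\ell$ with $\ell\ge D$. All states before table $f_D$ are then constants. Let $C_\ell$ list the states of the tokens of $f_\ell$ in layers $0,\dots,H-1$. It has $HW\le B$ bits per entry, and by causality it depends only on $(f_\ell,\dots,f_D)$.

For $2\le\delta\le n_0$, the states at distance $\delta$ depend only on $f$ and on the bits of $\xi$ shown at distance at least $\delta$. These bits take $M/U(\delta)$ values. Let $\Gamma(f)$ list those states, in layers $0,\dots,H-1$, for every $\delta$ and every such value. By \eqref{eq:scarce}, its length is at most $BM/k\le M/T^2$ bits.

Each possible value of $\Gamma$ defines a reader that runs the last position, with one pass per layer and idle passes if $H<D-1$. Its memory holds the register and the previous state of that position, which take $2W\le B$ bits. It obtains the table states from the caches, and the later states from $\Gamma$ and the query. On input $f$, the reader belonging to $\Gamma(f)$ agrees with the network on every query.

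By Lemma~\ref{lem:reader} and a union bound over $\Gamma$, the network answers at least a fraction $\frac12+\frac DT$ of the queries with probability at most
\[
(2/e)^{M/T^2}\le(2/e)^{k/T^2}=(2/e)^{20W^6}\le\frac1{2W}.
\]
Also $D/T\le1/(2W)$, since $D\le K+1\le W$. Averaging over $f$ and the conditioning proves the lemma.
\end{proof}

\section{Proofs of the Realization and Valley Theorems}\label{app:final}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
\emph{The task.}
Let $M$ be the power of two in $[k^2n,2k^2n)$. Take $J$ independent lookup instances $(f^j,\xi^j,w^j)$. The preamble lists the tables from level $K+1$ down to level $1$, and the token for an address holds the entries of all $J$ instances. The total length is at most $2MR+n\le nR^2$.

A token $v$ other than the question shows, for each $j$, all but the last $e_j(v)$ bits of $\xi^j$. Here $2^{e_j(v)}$ is the power of two in $[k^2d_j(v),2k^2d_j(v))$.

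Draw an independent $\tau$ uniformly from $[\frac12,1]$. Let $D_j$ be the least $H\in\{3,\dots,K\}$ with $a_j(H)\ge\tau$, or $K+1$ if there is none. Since $a_j$ is nondecreasing, $D_j\le H$ holds exactly when $\tau\le a_j(H)$. The question shows every $\xi^j$, $w^j$ and $D_j$. The answer is
\[
y^1_{D_1}\oplus\dots\oplus y^J_{D_J}.
\]
Fix an ordering $d$, and let $U_j$ be the function $U$ of instance $j$.

\emph{Upper bound.}
Suppose $\Delta(d,d_j)\le2$. A token with $d(v)\ge\delta\ge2$ has $d_j(v)\ge\delta/2$. All tokens show prefixes of $\xi^j$, so $U_j(\delta)\ge k^2\delta/2$. Hence
\[
\sum_{\delta=2}^n\frac1{U_j(\delta)}\le\frac{2\ln n}{k^2}\le\frac1k.
\]
Condition on $\tau$ and on the other instances, and absorb these constants into the embeddings and the output map. If $\tau>a_j(H)$, then $D_j>H$, and Lemma~\ref{lem:hard} bounds the conditional accuracy by $\frac12+\frac1W$. With $a=a_j(H)$, the overall accuracy is at most
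\[
(2a-1)+(2-2a)\Bigl(\frac12+\frac1W\Bigr)\le a+\frac1W.
\]

\emph{Lower bound.}
Suppose $\Delta(d,d_j)\ge R^2$. Some token $v$, necessarily not the question, has $\delta=d(v)\ge R^2d_j(v)$. Then $R\,U_j(\delta)\le2k^2R\,d_j(v)\le\delta$. By Lemma~\ref{lem:easy}(a), three layers compute all the bits $y^j_\ell$. For every other $j$, Lemma~\ref{lem:easy}(b) computes $y^j_1,\dots,y^j_H$ in $H$ layers.

Run these transformers in parallel, at total width $O(J\log^2(nR))\le W$. Let $a$ be the left-hand side of \eqref{eq:sandwich}. If $\tau\le a$, all the required bits are available and the output is correct. Otherwise some required bit is missing, which the last position sees from the $D_j$, and it outputs $0$. The answer is a fair bit given $\tau$, so the accuracy is $(2a-1)+\frac12(2-2a)=a$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:shape}]
Apply Theorem~\ref{thm:converse} to the $ns+1$ tokens. Use the ordering $d^{(0)}$ with constant accuracy $b$, and the orderings $d^{(2^i)}$, for $1\le2^i\le n-1$, with constant accuracies $\varphi(2^i)$. Then $J\le2+\log n$.

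By \eqref{eq:slots}, the distortion between $d^{(0)}$ and any other slot exceeds $R^2$ in both directions. This gives the bounds for $m=0$, and it excludes $b$ from both minima when $m\ge1$.

For $m\ge1$, choose $i$ with $2^i\le m<2^{i+1}$. Then $\Delta(d^{(m)},d^{(2^i)})\le2$, which gives the upper bound. For every $i$, the last gold token shows that
\[
\Delta\bigl(d^{(m)},d^{(2^i)}\bigr)\ge\frac{ms+2}{2^is+2}\ge\frac m{2^{i+1}}.
\]
A distortion below $R^2$ therefore forces $2^i>m/(2R^2)$, which gives the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:valley}]
\emph{The task.}
Choose an integer $F$ and powers of two $M,U_1,U_0$ by
\[
\frac L{16R}<M\le\frac L{8R},\qquad F=\Bigl\lfloor\frac M{4k}\Bigr\rfloor,\qquad\frac F{2R}<U_1\le\frac FR,\qquad2k\le U_0<4k.
\]
Since $L>R^5$, we have $F\ge M/(8k)$. Hence
\begin{equation}\label{eq:U1}
U_1>\frac L{256kR^2},\qquad k\le U_0<U_1<M.
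\end{equation}
Split the root as $\xi=(\xi_2,\xi_1,\xi_0)$, where the three parts take $M/U_1$, $U_1/U_0$ and $U_0$ values.

The first token of the gold document shows $\xi_2$, and its other tokens are blank. The other documents, read consecutively, consist of blanks, the tables $f_{K+1},\dots,f_1$, and $F$ final tokens. These fit because $2MR+F\le3L/8\le(n-1)s$. The $F$ final tokens are blank except for the last, which shows $\xi_1$. The question shows $\xi_0$ and $w$. The answer is $y_{K+1}$.

\emph{Part (a).}
If $m\ge n/R$, then $ms\ge F$, so the gold document precedes the $F$ final tokens. Thus $U(F)=U_1$, and Lemma~\ref{lem:easy}(a) applies with $\delta=F$. If $m=0$, then $U(s+1)=U_0$ and $RU_0\le R^2\le s$. The lemma applies with $\delta=s+1$.

To use one transformer for all these slots, give the tokens showing $\xi_2$ and $\xi_1$ their own labels. In layer 1, fetch them by label, together with a flag and the position of the gold token. A position that cannot see the gold token receives flag $0$ and later takes label $0$. Every other position now knows $m$, and hence the location of every table entry. It proceeds as in the lemma.

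\emph{Part (b).}
Let $1\le m\le n/R^3$. By \eqref{eq:U1} and $R\ge2048k^2$,
\[
(m+1)s\le\frac{2L}{R^3}\le\frac{U_1}{4k}\le F.
\]
In particular, the gold document follows all the tables. We have $U(2)=U_0$, and $U(\delta)=U_1$ for $3\le\delta\le(m+1)s+1$. At most $F$ positions lie between the tables and the gold document, and they have $U(\delta)=M$. The sum in \eqref{eq:scarce} is therefore at most
\[
\frac1{U_0}+\frac{(m+1)s}{U_1}+\frac FM\le\frac1{2k}+\frac1{4k}+\frac1{4k}=\frac1k.
\]
Lemma~\ref{lem:hard} with $D=K+1$ proves (b).

\emph{Part (c).}
Apply Lemma~\ref{lem:easy}(b) with $H=K+1$, and the unmasked case of Lemma~\ref{lem:easy}(a).
\end{proof}

\end{document}
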